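# How Far Instance-Faster Optimization Can Go: Conjugate Gradient Is Nearly Optimal on Every Real Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Zhao, Xu, Yue and Fang [LZX+23] asked for gradient methods whose cost adapts to the objective at hand. For a quadratic with Hessian eigenvalues $\lambda_1\ge\dots\ge\lambda_d=\mu$, their method uses $\tilde O(\min_k\{k+\sqrt{\lambda_k/\mu}\})$ gradient calls, which is minimax optimal over Schatten classes. How much more can be gained on a given Hessian? The known lower bounds for randomized algorithms do not say, because they choose a spectrum that is random or heavily repeated.

We determine the gradient complexity of every real positive definite Hessian, up to factors polylogarithmic in the dimension and the condition number. Suppose a randomized algorithm is told all the eigenvalues and lacks only the eigenvectors. It still needs, up to these factors, as many gradients as conjugate gradient needs for its worst linear term. We assume nothing about multiplicities or gaps. The bound of Liu et al. turns out to be nearly tight on each polynomially decaying spectrum. In particular, rotations of the single matrix $\mathrm{diag}(1,1/2,\dots,1/d)$ require $\tilde\Omega(\mu^{-1/3})$ gradients. The proof converts an arbitrary algorithm into a polynomial, using a differential identity that slides neighbouring eigenvalues together.

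## 1 Introduction

A gradient method is usually called optimal when it matches a lower bound on the hardest member of a class. Liu et al. [LZX+23] argued for a stronger goal: an algorithm should run faster on easier objectives. They describe an objective by the decay of its Hessian eigenvalues. On quadratics, their adaptive subspace search costs $\tilde O(D(A))$ gradients, where

$$D(A)=\min_{1\le k\le d}\Big\{k+\sqrt{\lambda_k/\mu}\Big\}.$$

For bounded trace, this improves $\mu^{-1/2}$ to $\mu^{-1/3}$.

Their lower bound is again a statement about the hardest member of a class. To find the limit of instance-faster optimization, one needs a lower bound for a Hessian that is given in advance. The two established approaches do not supply one.

* (i) The random matrix approach, used in [LZX+23], needs a particular ensemble and hides its eigenvalues from the algorithm. A prescribed spectrum leaves no eigenvalue to hide.
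* (ii) The block Krylov approach allows prescribed eigenvalues but repeats each many times. This changes the dimension, the trace and $D(A)$, which are the quantities of interest.

### 1.1 What We Do

We answer two questions.

* (A) *How many gradients are needed for a given real Hessian, known up to rotation?*
* (B) *On which Hessians is the bound $D(A)$ already the right one?*

For (A), the answer is the least degree of a polynomial that equals one at the origin and is small on the spectrum, up to polylogarithmic factors (Theorem 1). Conjugate gradient attains this degree without knowing the spectrum. Our contribution is the lower bound. It covers all randomized adaptive algorithms, including those designed for that one spectrum. It already holds for a uniformly random rotation (Theorem 2).

For (B), we show that $D(A)$ is nearly tight whenever $\lambda_j/\lambda_{j+1}\le 1+O(1/j)$, which includes every power law (Theorem 3). Without such a condition, it can be exponentially larger than the true complexity.

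## 2 Previous Work

**Part I: Krylov Methods and Deterministic Lower Bounds.** The error of conjugate gradient [HS52] is bounded through a polynomial approximation problem on the spectrum, and some linear term attains this bound [Gre79]. The effect of large outlying eigenvalues was analysed in [AL86]. Chou [Cho87] and Nemirovsky [Nem91] showed that Krylov methods are optimal, within a factor of about two, among deterministic algorithms on orthogonally invariant classes. Theorem 1 is a randomized counterpart. Their adversary chooses the rotation in response to the queries, so it does not apply to randomized algorithms.

**Part II: Randomized Lower Bounds.** Simchowitz [Sim18] and Braverman et al. [BHSW20] use random matrix ensembles, and [LZX+23] builds on the latter. Chewi et al. [CDL+23] reduce adaptive algorithms to block Krylov methods. Dereziński, Epperly and Meyer [DEM26] use that reduction to turn polynomial inapproximability on a set into a query lower bound, in dimension polynomially larger than the query count. They obtain $\Omega(\sqrt\kappa\log(1/\epsilon))$, which Shamir [Sha26] proves in dimension quadratic in the query count. Chen et al. [CEM+26] also treat general spectral sets, repeating each selected eigenvalue a number of times at least proportional to the query count. The results of [DEM26, CEM+26] are the closest to ours. We keep the given dimension and multiplicities.

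**Part III: Tools.** Functions of few matrix–vector products have Fourier support on matrices of low rank. This idea appears in quantum lower bounds, over finite fields [CHL21] and over the reals [ACF+26]. We combine it with the Laplace transform of Gaussian quadratic forms [Mui82]. We also use a known device from approximation theory, interpolating a power of a polynomial at Fekete points [BBCL12].

## 3 Notations

**Orders:** $C$ denotes an absolute constant that may change between occurrences. $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $d$, $\kappa$ and $1/\epsilon$.

**Matrices:** $A\in\mathbb R^{d\times d}$ is positive definite, with eigenvalues $L=\lambda_1\ge\dots\ge\lambda_d=\mu$. We write $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_d)$ and $\kappa=L/\mu$. A random orthogonal matrix $O$ is always Haar distributed.

**Optimization:** An instance with Hessian type $A$ is

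$$f(x)=\tfrac12x^\top OAO^\top x-b^\top x,$$

where $O$ is orthogonal. The algorithm knows $A$ and $b$ but not $O$. A gradient call is therefore a product with $OAO^\top$, and it also determines the function value. Queries and output are Borel functions of a random seed and the earlier answers, defined for all answer sequences. Arithmetic is exact, and computation is unrestricted.

**Complexities:** $Q_\epsilon(A)$ is the least $N$ such that some $N$-call algorithm achieves $f(\hat x)-f^*\le\epsilon(f(0)-f^*)$ with probability at least $2/3$, for every $O$ and $b$. Further,

$$E_n(A)=\min_{\deg p\le n,\ p(0)=1}\ \max_j|p(\lambda_j)|,\qquad n_\epsilon(A)=\min\{n:E_n(A)^2\le\epsilon\}.$$

Note that $n_\epsilon(A)\le d$.

## 4 Quadratic Optimization Problems

### 4.1 Lower Bound for Every Spectrum

> **Theorem 1 (Gradient Complexity of a Given Hessian).** For every real positive definite $A$ and every $\epsilon\in(0,1/2]$,
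> $$Q_\epsilon(A)\le n_\epsilon(A)\le C\,\big(Q_\epsilon(A)+1\big)\,\log^2(2d)\,\log(2\kappa)\Big(1+\frac{\log(2\kappa d)}{\log(1/\epsilon)}\Big).$$

The first inequality is the classical guarantee for conjugate gradient. The second follows from an average-case bound.

> **Theorem 2 (Random Rotation).** Fix $A$ and a unit vector $b$, and draw $O$ at random. If an algorithm makes $N$ gradient calls and $n\ge C(N+1)\log^2(N+2)\log(2\kappa)$, then for every $\rho>0$,
> $$E_n(A)\cdot\mathbb P\big(\|OAO^\top\hat x-b\|^2\le\rho\big)\le4\kappa d\rho .$$

The proof compares $A$ with singular matrices, on which a small residual is unlikely for any algorithm. It associates with the success probability a polynomial $P$ of degree $O(N)$. The value $P(0)$ corresponds to success on $A$. At a *double* eigenvalue, the value of $P$ corresponds to success after both copies are replaced by zero, so it is small.

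If every eigenvalue is double, as in the real form of a complex Hermitian matrix, the argument ends there. At a simple real eigenvalue, the value of $P$ has no such interpretation, and this is the main difficulty. We slide the eigenvalue onto its neighbour. The value at the moving eigenvalue changes at exactly *half* the rate given by $P'$. The factor one half yields a contraction, which bounds $P$ at all but $\tilde O(N)$ eigenvalues. A final correction handles those.

**Remark 4.1.** Theorem 2 extends to quantum algorithms with finite-dimensional registers, with $2N$ in place of $N$. Here a query applies, controlled on a point, a unitary that is a Borel function of the gradient at that point. Each outcome probability is then a finite sum of bounded functions of $2N$ fixed products. Proposition 4 below applies term by term, and the rest of the proof is unchanged.

### 4.2 Tightness of Adaptive Subspace Search

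> **Theorem 3 (Polynomially Decaying Spectra).** Suppose that $c\ge1$ and $\lambda_j\le(1+c/j)\lambda_{j+1}$ for all $j<d$. Then for every $\epsilon\in(0,1/2]$,
> $$n_\epsilon(A)\ge\frac{D(A)}{Cc\log D(A)},\qquad\text{and hence}\qquad Q_\epsilon(A)+1=\tilde\Omega\big(D(A)/c\big).$$

**Remark 4.2.** Fix $\alpha>0$ and let $\lambda_j=j^{-1/\alpha}$. The hypothesis holds with $c=2^{1/\alpha}$, and $\mathrm{tr}(A^\alpha)\le1+\log d$. The complexity is $\tilde\Theta(\mu^{-\alpha/(1+2\alpha)})$. Thus the minimax rate of [LZX+23] is forced by the power law itself, even when the algorithm knows it.

**Remark 4.3.** Let $\mu=d^{-2}$, and let all other eigenvalues lie in $[1/2,1]$. Then $D(A)\ge d/2$. The polynomial $(1-y/\mu)(1-y)^n$ shows that $n_\epsilon(A)=O(\log(d/\epsilon))$.

## 5 Conclusion

On any real Hessian, the bound of [LZX+23] can be lowered to the conjugate gradient count. It cannot be lowered further by more than polylogarithmic factors, even with randomization and full knowledge of the eigenvalues.

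Two questions remain open here. (A) Can the logarithmic factors in Theorem 1 be replaced by a constant? (B) Our linear term is worst-case, or uniformly distributed relative to the eigenvectors. What is the complexity when its coordinates in the eigenbasis are also prescribed?

## References

[ACF+26] B. Augustino, S. Chakrabarti, E. Fontana, D. Herman, J. L. Kim, G. Ozgul, N. Voronova. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035.

[AL86] O. Axelsson, G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 1986.

[BBCL12] T. Bloom, L. Bos, J.-P. Calvi, N. Levenberg. Polynomial interpolation and approximation in $\mathbb C^d$. *Ann. Polon. Math.*, 2012.

[BHSW20] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[CDL+23] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599.

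[CEM+26] C. Chen, E. Epperly, M. Mahoney, R. Meyer, J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955.

[CHL21] A. Childs, S.-H. Hung, T. Li. Quantum query complexity with matrix-vector products. ICALP, 2021.

[Cho87] A. Chou. On the optimality of Krylov information. *J. Complexity*, 1987.

[DEM26] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[Gre79] A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.*, 1979.

[HS52] M. Hestenes, E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards*, 1952.

[LZX+23] Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218.

[Mui82] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

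[Nem91] A. Nemirovsky. On optimality of Krylov's information when solving linear operator equations. *J. Complexity*, 1991.

[Sha26] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.

[Sim18] M. Simchowitz. On the randomized complexity of minimizing a convex quadratic function. Preprint, 2018.

## 6 Details of Quadratic Optimization Problems

Let $\mathcal F_r$ be the space of finite real linear combinations of the functions

$$s\longmapsto\prod_{j=1}^d\pi(s_j)^{-1/2},\qquad s\in[0,L]^d,$$

where $\pi$ is a polynomial of degree at most $r$ that is positive on $[0,L]$. Let $\mathcal Z$ be the compact set of $s\in[0,L]^d$ with at least two zero entries. The theorems rest on two propositions, proved in Appendix A.

**Proposition 4.** *Let $2N\le r\le d$. Let $\sigma$ be a finite signed measure on $[0,L]^d$ with $\int F\,d\sigma=0$ for all $F\in\mathcal F_r$. Suppose that a deterministic adaptive algorithm computes $\Psi(S)\in[0,1]$ from $N$ products with a symmetric matrix $S$. Then*

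$$\int\mathbb E_O\,\Psi\big(O\,\mathrm{diag}(s)\,O^\top\big)\,d\sigma(s)=0 .$$

**Proposition 5.** *Let $r\ge2$ and $n\ge Cr\log^2(r)\log(2\kappa)$. Every $F\in\mathcal F_r$ satisfies*

$$E_n(A)\,|F(\boldsymbol\lambda)|\le8\kappa\max_{\mathcal Z}|F| .$$

### 6.1 Proof of Theorem 2

Put $r=2N+2$. We may assume $E_n(A)>0$, so that $d>n\ge\max\{r,3\}$.

By Proposition 5, the map $F|_{\mathcal Z}\mapsto F(\boldsymbol\lambda)$ is a well-defined linear functional of norm at most $8\kappa/E_n(A)$. The Hahn–Banach and Riesz theorems give a signed measure $\sigma_0$ on $\mathcal Z$ with

$$\|\sigma_0\|\le8\kappa/E_n(A),\qquad F(\boldsymbol\lambda)=\int F\,d\sigma_0\quad\text{for all }F\in\mathcal F_r .$$

Let $p(s)$ be the probability that $\|S\hat x-b\|^2\le\rho$ when the algorithm runs on $S=O\,\mathrm{diag}(s)\,O^\top$. For each seed, this event is decided by $N+1$ products. Apply Proposition 4 to $\delta_{\boldsymbol\lambda}-\sigma_0$ and average over the seed. This gives $p(\boldsymbol\lambda)=\int p\,d\sigma_0$.

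For $s\in\mathcal Z$, the kernel of $S$ contains a uniformly random plane. The squared residual is at least the squared norm of the projection of $b$ onto this plane, which has law $\mathrm{Beta}(1,(d-2)/2)$. Since $d\ge4$, its density is at most $d/2$. Hence $p(s)\le d\rho/2$, and $p(\boldsymbol\lambda)\le4\kappa d\rho/E_n(A)$. ∎

### 6.2 Proof of Theorem 1

After $n$ products, conjugate gradient has relative objective error at most $E_n(A)^2$. This proves the first inequality.

For the second, run an algorithm with $Q_\epsilon(A)$ calls

$$R=\Big\lceil2+\frac{3\log(8\kappa^2d)}{\log(1/\epsilon)}\Big\rceil$$

times. Each run uses the objective recentred at the current point. One extra call evaluates its output, which is kept only if it lowers $f$. The total cost is $N=R(Q_\epsilon(A)+1)$.

The expected number of failed runs is at most $R/3$. By Markov's inequality, at least $R/3$ runs succeed with probability at least $1/2$. The relative objective error is then at most $\epsilon^{R/3}$, and the squared residual is at most $\kappa\epsilon^{R/3}\|b\|^2$.

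If $N\ge d$, then $n_\epsilon(A)\le N$ and we are done. Otherwise Theorem 2 gives some $n\le CN\log^2(2d)\log(2\kappa)$ with

$$E_n(A)\le8\kappa^2d\,\epsilon^{R/3}\le\sqrt\epsilon .\qquad∎$$

### 6.3 Proof of Theorem 3

Write $D=D(A)\in[2,d+1]$ and $k=\lfloor D/2\rfloor$. The definition of $D$ gives $\lambda_k\ge\mu k^2$. Put $m=\lfloor k/(2c)\rfloor$. If $m=0$, the claim follows from $n_\epsilon(A)\ge1$. Otherwise $m\ge D/(16c)$.

Let $z_1=\mu$. For $i<m$, let $z_{i+1}$ be the smallest eigenvalue that is at least $z_i(i+1)^2/i^2$. Below $\lambda_k$, consecutive eigenvalues have ratio at most $1+c/k$. Induction therefore shows that these points exist and satisfy

$$z_i\le\mu i^2(1+c/k)^{i-1}\le2\mu m^2\le\lambda_k .$$

By construction, $|1-z_j/z_i|\ge|1-j^2/i^2|$ for $i\ne j$. Thus the $j$-th Lagrange polynomial of $z_1,\dots,z_m$ has modulus at the origin at most

$$\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(m!)^2}{(m-j)!\,(m+j)!}\le2 .$$

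Interpolation gives $E_{m-1}(A)\ge1/(2m)$.

On the other hand, taking powers of a polynomial gives $E_{l\,n_\epsilon(A)}(A)^2\le2^{-l}$. For $l=\lceil\log_2(8m^2)\rceil$, this forces $l\,n_\epsilon(A)\ge m$. The bound on $Q_\epsilon(A)$ follows from Theorem 1. ∎

## Appendix A. Proofs in Section 6

### A.1 Proof of Proposition 4

Let $\tilde\sigma$ be the image of $\sigma\times\mathrm{Haar}$ under $(s,O)\mapsto O\,\mathrm{diag}(s)\,O^\top$. It is a compactly supported signed measure on symmetric matrices. We must show that $\int\Psi\,d\tilde\sigma=0$.

**Step 1: The Fourier transform of $\tilde\sigma$ vanishes on matrices of rank at most $r$.** Let $G$ be a standard Gaussian $d\times r$ matrix. For a symmetric $r\times r$ matrix $X$ with $\|X\|<1/L$, independence of the rows gives

$$\mathbb E\exp\Big(\tfrac12\mathrm{tr}\big(XG^\top\mathrm{diag}(s)\,G\big)\Big)=\prod_j\det(I-s_jX)^{-1/2}.$$

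The right side belongs to $\mathcal F_r$. Integrate against $\sigma$ and differentiate at $X=0$. It follows that every moment of $G^\top\mathrm{diag}(s)\,G$ has $\sigma$-integral zero.

Write the polar decomposition $G=UB$. Here $U$ is a uniform orthonormal $r$-frame, and $B\succ0$ is independent of $U$. For every $l\ge0$,

$$\mathbb E\big[B^{\otimes2l}\big]\int\mathbb E\big[\mathrm{vec}(U^\top\mathrm{diag}(s)\,U)^{\otimes l}\big]\,d\sigma(s)=0 .$$

The first factor is positive definite, so the integral vanishes. Thus the compression of $S$ to any fixed $r$-dimensional subspace has all moments zero under $\tilde\sigma$. By compact support, its signed law is zero. If $X$ has rank at most $r$, then $\mathrm{tr}(XS)$ depends only on such a compression. This proves the claim.

**Step 2: Adaptive algorithms, after smoothing.** Let $\phi$ be the convolution of $\tilde\sigma$ with a smooth compactly supported function. Its Fourier transform also vanishes on matrices of rank at most $r$.

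For a subspace $K\subseteq\mathbb R^d$, let $\mathcal H_K$ be the space of symmetric matrices that vanish on $K$. A matrix in $\mathcal H_K^\perp$ has zero compression to $K^\perp$, so its rank is at most $2\dim K$. The continuous function $S_0\mapsto\int_{S_0+\mathcal H_K}\phi$ on $\mathcal H_K^\perp$ has Fourier transform $\hat\phi|_{\mathcal H_K^\perp}$. It is therefore zero when $\dim K\le N$.

We claim that $\int_{S_0+\mathcal H_K}\Psi'\phi=0$ for every $S_0$, whenever a bounded $\Psi'$ is computed with $j$ queries and $j+\dim K\le N$. The case $j=0$ was just proved. For $j\ge1$, let $v$ be the first query and put $K'=K+\mathbb Rv$. Slice $S_0+\mathcal H_K$ into translates of $\mathcal H_{K'}$. On each slice the first answer is constant, so $\Psi'$ needs only $j-1$ queries there. Induction and Fubini's theorem prove the claim. Taking $K=\{0\}$ gives $\int\Psi\phi=0$.

**Step 3: Removing the smoothing.** If all query and output maps are continuous, then $\Psi$ is continuous. Letting the smoothing kernel shrink gives $\int\Psi\,d\tilde\sigma=0$.

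In general, fix $\delta>0$ and run the algorithm under $|\tilde\sigma|$. By the Lusin and Tietze theorems, each map agrees with a continuous one outside a set of histories of measure at most $\delta$. The output map can be kept in $[0,1]$. The resulting continuous $N$-query algorithm agrees with $\Psi$ outside a set of $|\tilde\sigma|$-measure at most $(N+1)\delta$. Let $\delta\to0$. ∎

### A.2 Proof of Proposition 5

If $\mu=L$, then $E_n(A)=0$, so assume $\mu<L$. By homogeneity, and since $E_n(A)\le1$, it suffices to treat the case

$$\max_{\mathcal Z}|F|\le1,\qquad\Phi:=|F(\boldsymbol\lambda)|>8\kappa .$$

We construct a polynomial $q$ of degree at most $n$ with $q(0)=1$ and $|q|\le8\kappa/\Phi$ on the spectrum.

#### A.2.1 Sliding the Eigenvalues

Pair the indices as $\{1,2\},\{3,4\},\dots$. Let $\mathcal B$ be the box of vectors $s$ in which both entries of the $j$-th pair lie in $I_j=[\lambda_{2j},\lambda_{2j-1}]$. If $d$ is odd, fix $s_d=\lambda_d$.

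Write $F(s)=\sum_\pi\beta_\pi\prod_j\pi(s_j)^{-1/2}$. For $s\in\mathcal B$, define

$$P_s(y)=\sum_\pi\beta_\pi\,\frac{\pi(y)}{\pi(0)}\prod_{j=1}^d\pi(s_j)^{-1/2}.$$

This polynomial has degree at most $r$, and $P_{\boldsymbol\lambda}(0)=F(\boldsymbol\lambda)$. If two entries of $s$ both equal $t$, then $P_s(t)$ is the value of $F$ with those entries replaced by zeros. Hence

$$|P_s(t)|\le1\quad\text{whenever two entries of }s\text{ equal }t.\tag{1}$$

Each term of $P_s(s_i)$ depends on $s_i$ through $\pi(s_i)^{1/2}$, whose derivative is $\frac12\pi'(s_i)\pi(s_i)^{-1/2}$. Therefore, for every integer $\nu\ge1$,

$$\frac{\partial}{\partial s_i}\big[P_s(s_i)^\nu\big]=\frac12\,(P_s^\nu)'(s_i).\tag{2}$$

The prime denotes the derivative in $y$ with $s$ fixed.

Let $\mathcal P$ be the compact family consisting of the $P_s$, $s\in\mathcal B$, and the constant $1$. Put

$$W(y)=\max_{P\in\mathcal P}|P(y)| .$$

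Then $W$ is continuous, $W\ge1$ and $W(0)\ge\Phi$. Call an eigenvalue $\lambda$ *exceptional* if $W(\lambda)>4$. Exceptional eigenvalues are counted without multiplicity.

Call a closed interval $I\subseteq[\mu,L]$ *flat* if there are an integer $\nu\ge1$ and a positive, log-concave $C^1$ function $V$ on $I$ such that

$$\int_I\max_{P\in\mathcal P}\big|(P^\nu/V)'(y)\big|\,dy\le\frac16\min_I\frac{W^\nu}{V}.$$

Closed subintervals of a flat interval are flat.

**Lemma 6.** *A flat interval contains at most four exceptional eigenvalues.*

*Proof.* Split the interval at a maximum of $V$. It suffices to prove the bound two when $V$ is monotone on $I$. Any three consecutive indices include a pair. So if $I$ contains no $I_j$, it contains at most two eigenvalues.

Otherwise, among the $I_j\subseteq I$, choose the one that is last in index order towards the end where $V$ is largest. Put

$$v=\min_{I_j}V,\qquad\Gamma=\max_I\frac{W^\nu}V,\qquad g=\max_{P\in\mathcal P}|(P^\nu/V)'| .$$

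Then $\int_Ig\le\Gamma/6$. Every $P\in\mathcal P$ satisfies $|(P^\nu)'|\le\Gamma|V'|+gV$ on $I$.

Take $s\in\mathcal B$. Call the entries of its $j$-th pair $a$ and $a'$, with $V(a)\ge V(a')$. Let the first entry travel from $a'$ to $a$, keeping all others fixed. This path stays in $\mathcal B$, and $V\le V(a)$ along it. By (1) and (2),

$$|P_s(a)|^\nu\le1+\tfrac12\big(\Gamma+\tfrac16\Gamma\big)V(a).$$

The constant polynomial satisfies the same bound at any $a\in I_j$.

For a fixed $P\in\mathcal P$, the ratio $P^\nu/V$ varies by at most $\Gamma/6$ on $I$. Taking the maximum over $P$ and over $I$ gives

$$\Gamma\le\frac1v+\frac7{12}\Gamma+\frac16\Gamma,\qquad\text{so}\qquad\Gamma\le\frac4v .$$

Thus $W\le4$ at every point of $I$ where $V\le v$. By the choice of $j$, at most two eigenvalues in $I$ have $V>v$: one endpoint of $I_j$ and one eigenvalue beyond it. ∎

#### A.2.2 Finding Flat Intervals

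Let $k$ be the least positive integer with $2^k\ge kr+1$, and put $m=kr+1$. Then $k=O(\log r)$ and $m\le2^k$. Choose *nodes* $y_1<\dots<y_m$ in $[\mu,L]$ that maximize

$$\prod_{i<l}|y_i-y_l|\ \prod_iW(y_i)^{-k}.$$

Define

$$\xi(z)=\prod_i(z-y_i),\qquad w_i=\frac{W(y_i)^k}{|\xi'(y_i)|},\qquad H(z)=\sum_i\frac{w_i}{|z-y_i|}.$$

For $P\in\mathcal P$ we have $\deg P^k\le m-1$. Lagrange interpolation gives

$$P(z)^k=\xi(z)\sum_i\frac{c_i}{z-y_i},\qquad|c_i|\le w_i .\tag{3}$$

Replacing $y_i$ by $y\in[\mu,L]$ cannot increase the maximized product. Hence, on $[\mu,L]$,

$$w_i\Big|\frac{\xi(y)}{y-y_i}\Big|\le W(y)^k\quad\text{for each }i,\qquad\text{and so}\qquad W^k\ge\frac{|\xi|H}m .\tag{4}$$

**Lemma 7.** *Let $I\subseteq[\mu,L]$ be a closed interval at distance $\delta>0$ from the nodes. If $|I|\le\delta/200$, then $I$ is flat.*

*Proof.* Fix $y_0\in I$. On the disc $|z-y_0|\le\delta/2$, the polynomial $\xi$ has no zero, and $H(z)/H(y_0)\in[1/2,2]$. Choose the sign that makes $\pm\xi$ positive on $I$. Let $V$ be the analytic $k$-th root of $\pm\xi(z)H(y_0)$ that is positive on $I$. It is log-concave on $I$ because $\xi$ has only real roots.

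By (3), $|P/V|\le2$ on the disc. Cauchy's estimate with radius $\delta/4$ gives $|(P/V)'|\le8/\delta$ on $I$. So the integral in the definition of flatness, with $\nu=1$, is at most $1/25$. By (4), $W/V\ge(2m)^{-1/k}\ge1/4$ on $I$. ∎

The next lemma handles long ranges of scales that contain no node. It makes the final bound independent of the gaps. Set $\theta=1/(100m)$.

**Lemma 8.** *Let $p\in[\mu,L]$ and $0\le\eta<R$. Suppose every node is either within distance $\eta$ of $p$ ("inner") or at distance at least $R$ ("outer"). Suppose also that $p$ is a node if inner nodes exist. Put*

$$w_{\rm in}=\sum_{\rm inner}w_i,\qquad H_{\rm out}=\sum_{\rm outer}\frac{w_i}{|p-y_i|}.$$

*Let $I\subseteq[\mu,L]\setminus\{p\}$ be a closed interval on which $t=|y-p|$ lies in $[\eta/\theta,\theta R]$. Then $I$ is flat if either (a) $w_{\rm in}\le\theta\,tH_{\rm out}$ throughout $I$, or (b) $tH_{\rm out}\le\theta\,w_{\rm in}$ throughout $I$.*

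*Proof.* On $I$, the distance $|y-y_i|$ is within a factor two of $t$ for an inner node, and of $|p-y_i|$ for an outer node. In particular, $H\ge\frac12(w_{\rm in}/t+H_{\rm out})$. We use $\nu=k$.

In case (a), take $V=|\xi|$. By (3),

$$|(P^k/V)'|\le4w_{\rm in}/t^2+4H_{\rm out}/R .$$

The right side has integral at most $8\theta H_{\rm out}$ over $I$. By (4), $W^k/V\ge H_{\rm out}/(2m)$.

In case (b), inner nodes exist, so $p$ is a root of $\xi$ and $V=|\xi|/t$ is log-concave. By (3),

$$|(P^k/V)'|\le\sum_i\frac{w_i|p-y_i|}{(y-y_i)^2}\le4w_{\rm in}\eta/t^2+4H_{\rm out}.$$

The right side has integral at most $8\theta w_{\rm in}$ over $I$. By (4), $W^k/V\ge w_{\rm in}/(2m)$.

Both cases follow because $8\theta\le1/(12m)$. ∎

#### A.2.3 Counting Exceptional Eigenvalues

**Lemma 9.** *For every $y$, the number of exceptional eigenvalues in $[\mu,y]$ is at most $C\log m\cdot(1+\#\{i:y_i\le4y\})$.*

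*Proof.* The nodes cut $[\mu,L]$ into at most $m+1$ *segments* of positive length. The number of segment endpoints in $[\mu,y]$ is within the claimed bound. It remains to count eigenvalues in the interiors.

Fix a segment $J$ and an endpoint $p$ of it. We consider the half of $J$ next to $p$, parametrized by the distance $t\in(0,|J|/2]$ from $p$. Call a segment $J'$ on the other side of $p$ a *record* for this half if:

* its distance from $p$ is less than $|J|$;
* it is strictly shorter than $J$;
* it is strictly longer than every segment between it and $J$.

Let $\ell_1<\dots<\ell_a$ be the lengths of the records. Put $\ell_0=0$ and $\ell_{a+1}=|J|$.

For $0\le j\le a$, every node at distance less than $\ell_{j+1}$ from $p$ is within distance $m\ell_j$ of $p$. Indeed, if such a node differs from $p$, take the longest segment between it and $p$, breaking ties towards $p$. That segment is a record shorter than $\ell_{j+1}$, so its length is at most $\ell_j$. Also, if $p$ is not a node, then it is an end of $[\mu,L]$, and no node is closer to it than $|J|$.

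Lemma 8 therefore applies on each nonempty range $t\in[m\ell_j/\theta,\theta\ell_{j+1}]$, with $\eta=m\ell_j$ and $R=\ell_{j+1}$. By Lemma 6, its cases (a) and (b) together account for at most eight exceptional eigenvalues. The remaining values of $t$ in this range lie in a window whose endpoints have ratio at most $\theta^{-2}$.

Values of $t$ outside all these ranges lie in the windows $[\theta\ell_j,m\ell_j/\theta]$, $1\le j\le a+1$. On this half of $J$, the distance to the nodes is at least $t$. So the part of each window in this half is covered by $O(\log m)$ intervals to which Lemma 7 applies. By Lemma 6, the half contains $O((a+1)\log m)$ exceptional eigenvalues.

Now sum over the halves that meet $[\mu,y]$. A segment $J'$ is a record for at most one half on each side of it, since $J$ must be the first segment on that side that is at least as long as $J'$. If a left half meets $[\mu,y]$, its records lie below $y$. If a right half does, then $|J|\le p\le2y$, so its records start below $4y$. Every segment involved thus has left endpoint at most $4y$. There are at most $1+\#\{i:y_i\le4y\}$ such segments. ∎

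#### A.2.4 Constructing the Polynomial

By (3), $\Phi^k\le|\xi(0)|H(0)$. Choose $i_0$ with $w_{i_0}|\xi(0)|/y_{i_0}\ge\Phi^k/m$. Let $t_1<\dots<t_{m-1}$ be the other nodes, and put $T(y)=\prod_i(1-y/t_i)$. By (4),

$$|T(y)|\le m\,\big(W(y)/\Phi\big)^k\le\big(2W(y)/\Phi\big)^k\qquad\text{on }[\mu,L].$$

In particular,

$$|T(\lambda)|\le8/\Phi\quad\text{at every eigenvalue }\lambda\text{ that is not exceptional.}\tag{5}$$

List the exceptional eigenvalues as $e_1<e_2<\cdots$. By Lemma 9, there is a positive integer $M=O(\log m)$ such that

$$\#\{l:e_l\le y\}\le M\big(1+\#\{i:t_i\le4y\}\big)\quad\text{for all }y.$$

So there are at most $Mm$ of them, and $e_l\ge t_i/4$ whenever $l>Mi$. Grouping them into consecutive blocks of $M$ gives

$$\prod_l|1-y/e_l|\le\kappa^M\prod_i\max\{1,4y/t_i\}^M\qquad\text{on }[\mu,L].\tag{6}$$

To absorb this growth, we give the larger roots of $T$ higher multiplicities. Let $h(t)=20\lfloor\log_2(4t/\mu)\rfloor$. We claim that for $y,t\in[\mu,L]$ and $u=y/t$,

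$$\max\{1,4u\}\,|1-u/4|^6\,|1-u|^{h(t)}\le|1-u|^{h(y/2)}.\tag{7}$$

There are three cases.

* If $u\le2$, then $|1-u|\le1$ and $h(t)\ge h(y/2)$. Moreover, $\max\{1,4u\}(1-u/4)^6\le\max\{1,4u\}e^{-3u/2}\le1$.
* If $2\le u\le4$, then $|1-u|\ge1$ and $h(t)\le h(y/2)$. The first two factors again have product at most one.
* If $u\ge4$, then $h(y/2)-h(t)\ge20\lfloor\log_2(u/2)\rfloor\ge10\log_2(u/2)$. Hence $|1-u|^{h(y/2)-h(t)}\ge(u/2)^{10}\ge4u\,(u/4)^6$.

This proves (7). Finally, define

$$q(y)=\prod_l\Big(1-\frac y{e_l}\Big)\ \prod_{i=1}^{m-1}\Big[\Big(1-\frac y{4t_i}\Big)^6\Big(1-\frac y{t_i}\Big)^{h(t_i)}\Big]^M .$$

Then $q(0)=1$, and $q$ vanishes at every exceptional eigenvalue. At any other eigenvalue $\lambda$ we have $h(\lambda/2)\ge1$. So (5), (6) and (7) give

$$|q(\lambda)|\le\kappa^M\,|T(\lambda)|^{M\,h(\lambda/2)}\le(8\kappa/\Phi)^M\le8\kappa/\Phi .$$

The degree of $q$ is at most

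$$Mm\big(7+20\log_2(4\kappa)\big)\le Cr\log^2(r)\log(2\kappa)\le n .$$

Hence $E_n(A)\le8\kappa/\Phi$, which proves Proposition 5. ∎
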